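# Irreducible shallow tanh neural networks can be compressed, but only by resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An irreducible shallow tanh network with $n$ neurons is not equal to any smaller network. By a recent theorem of Bioli, Gonnella, Marcati and Pichi, it is not even a limit of smaller shallow networks. We ask whether it can be a limit of smaller *deep* networks, and show that it can. The network $\tanh x+\tanh 2x+\dots+\tanh nx$ is a limit, with all derivatives, of networks with $o(n)$ neurons, and for other irreducible networks $n^{1-(\log 2+o(1))/\log\log n}$ neurons suffice. We prove that every such saving requires a *resonance*: two neurons whose preactivations are in the ratio of two odd integers. Without resonance, no neuron can be saved by any architecture, and approximating networks of the same size have bounded parameters. Finally, the rate above is optimal, including the constant $\log 2$, for integer weights and approximants whose preactivations have slope at most $n$.

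**Keywords.** Neural networks, neuromanifold, border complexity, divisor function.

**MSC 2020.** 68T07 (primary); 41A30, 68Q17 (secondary).

## 1. Introduction and main result

Irreducibility, in the sense of Sussmann [17], is meant to express that a tanh network has no redundant neurons. Two results support this reading. An irreducible network cannot be represented exactly with fewer neurons, whatever the architecture [19]. An irreducible shallow network is also at positive distance from all smaller shallow networks. The latter follows from the boundedness theorem [2, Theorem 1.6], which is the reason why irreducible shallow networks form an embedded manifold.

These results leave open what happens when depth and limits are both allowed. We show that almost all the neurons of an irreducible network may then be redundant, and that the cause is arithmetic.

The argument has three ingredients. (i) If $M$ is odd, a single neuron $\tanh(Mt)$ has the complex poles of all the neurons $\tanh(kt)$ with $k\mid M$. These can be recovered from it by multiplying by polynomials in $e^{-2t}$. (ii) Fast polynomial arithmetic performs the recovery on many inputs at once, with $O(\log M)$ neurons per input. The number of divisors of $M$ can be much larger than this. (iii) Conversely, neurons with diverging parameters can produce products and exponentials, but no new denominators. Hence sharing poles is the only way to save neurons.

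### 1.1. Main result

Let $\Omega\subset\mathbb R^d$ be nonempty, open and bounded.

**Definition 1.1.** A *tanh network with $n$ neurons* is a function
$$u_\theta(x)=s+\sum_{i=1}^n a_i\tanh z_i(x),\qquad z_i(x)=w_i^\top x+b_i+\sum_{j<i}v_{ij}\tanh z_j(x),$$
where $\theta$ collects all the real coefficients. The $z_i$ are its *preactivations*. The network is *shallow* if all $v_{ij}$ vanish.

This covers every feedforward arrangement of $n$ hidden neurons, with or without skip connections.

**Definition 1.2.** The network is *irreducible* if

1. no $z_i$ is constant;
2. $z_i\ne\pm z_j$ for $i\ne j$;
3. for each $i$, either $a_i\neq0$ or $v_{li}\ne0$ for some $l>i$.

Neurons $i$ and $j$ are *resonant* if $kz_i=k'z_j$ for some odd integers $k,k'$. This is an equivalence relation, and $\kappa(\theta)$ denotes its number of classes. The network is *nonresonant* if $\kappa(\theta)=n$.

For shallow networks, conditions 1–3 are those of [2, 17].

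**Definition 1.3.** The *border size* $\underline n(u)$ is the least $r$ such that $u$ is a limit in $L^1(\Omega)$ of tanh networks with $r$ neurons.

We state three results. The first shows that compression occurs, the second identifies its only source, and the third measures it.

**Theorem 1.4 (Compression).** *Let $a_1,a_2,\dots$ belong to a finite set of nonzero reals. The irreducible shallow networks*
$$u_n(x)=\sum_{k=1}^n a_k\tanh(kx_1)$$
*satisfy $\underline n(u_n)=o(n)$ as $n\to\infty$.*

**Theorem 1.5 (Rigidity).** *Let $u_\theta$ be an irreducible network, shallow or not, with preactivations $z_1,\dots,z_n$. Let $u_{\theta_m}$ be arbitrary networks with preactivations $z_{1,m},\dots,z_{r,m}$, and suppose that $u_{\theta_m}\to u_\theta$ in $L^1(\Omega)$. Then there are a subsequence and a ball $U\subset\Omega$ such that, for every $i$, there are an index $j$ and an odd integer $k$ with*
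$$z_{j,m}\to kz_i\quad\text{uniformly on }U. \tag{1}$$
*Consequently:*

*(i) $\underline n(u_\theta)\ge\kappa(\theta)$. In particular, $\underline n(u_\theta)=n$ if $u_\theta$ is nonresonant.*

*(ii) If $u_\theta$ is nonresonant and $r=n$, then the whole sequence $(\theta_m)$ is bounded.*

**Theorem 1.6 (Rate of compression).** *Let $R(n)$ be the least $r$ with the following property: some irreducible shallow network with $n$ neurons and weights $w_i\in\mathbb Z^d$ is a limit in $L^1(\Omega)$ of networks with $r$ neurons, all of whose preactivations satisfy $|\nabla z|\le n$ on $\Omega$. Then*
$$R(n)=n^{\,1-\frac{\log 2+o(1)}{\log\log n}}.$$

**Remark 1.7.** All the approximations we construct converge with all derivatives, uniformly on compact sets. The three theorems therefore hold in every $W^{\ell,p}(\Omega)$. Theorem 1.5 also holds for vector outputs, with the same proof.

**Remark 1.8.** An irreducible shallow network is nonresonant as soon as no two of the vectors $(w_i,b_i)$ are proportional. On this open dense part of the manifold of [2], Theorem 1.5(ii) extends the boundedness theorem to approximants of arbitrary architecture. The extension is false on the whole manifold. Indeed, the approximants of Theorem 1.4 can be completed to $n$ neurons by adding idle neurons with diverging weights.

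### 1.2. Related work and context

The closest work is [2], where both the target and the approximants are shallow. Exact identifiability was proved in [17] for shallow networks, in [7] for generic layered networks, and in [19, Proposition 2] for arbitrary graphs. Stability on compact sets of parameters of a fixed deep architecture is studied in [11]. Coincidences of poles between neurons with rationally related weights appear in these works as an obstacle to the proofs. They are restricted by hypothesis in [7] and circumvented in [2, 11, 19]. Our results show that, for limits, they change the answer.

Sets of networks of fixed size are in general not closed [10, 13]. Necessary conditions on the parameters of deep tanh networks that approach a missing limit are given in [8], without a description of the limits. Products are known to be limits of networks of fixed size [6, 14], and the exponential limit that we use appears in [2, Section 3.1].

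In depth separation theorems such as [14, 18], the target is a polynomial or a deep network. Here the target is itself a shallow network, and it stays fixed while the error tends to zero. Serialization [15] rearranges a shallow tanh network into a deep narrow one, but does not reduce the total number of neurons. We know of no earlier example of an irreducible tanh network that is a limit of smaller ones.

Our tools come from other fields. Border size is modelled on the border rank of tensors [4]. Lemma 2.2 is classical fast polynomial arithmetic [3, 4, 16], which we prove in order to count neurons. The ideal of Taylor coefficients used in Appendix A goes back to Bautin (see [9]). Algebraic independence is supplied by Ax's theorem [1].

### 1.3. Structure of the paper

Section 2 contains the basic construction. Section 3 proves Theorem 1.5, and Section 4 proves Theorems 1.4 and 1.6. A lemma on power series is deferred to Appendix A.

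### 1.4. Notation

We write $\tau(M)$ for the number of positive divisors of $M$. Sums over $k\mid M$ run over these divisors. *Smooth convergence* means convergence of all derivatives, uniformly on compact sets; it is preserved by composition. The ring of convergent real power series in the variables $y$ is $\mathbb R\{y\}$.

We denote by $\mathcal E$ the smallest algebra of real functions on $\mathbb R^d$ that contains the polynomials and is closed under $f\mapsto e^f$ and $f\mapsto\tanh f$. Its elements are real analytic, so two of them that agree on a ball are equal.

## 2. Sharing neurons among odd harmonics

In this section we reduce sums of resonant neurons to weighted power sums, and compute the latter with few products. We begin with two known limits.

**Lemma 2.1.** *As $\varepsilon\downarrow0$, the following converge smoothly:*
$$\frac{1-\tanh(t-\frac12\log\varepsilon)}{2\varepsilon}\to e^{-2t},$$
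$$\frac{\tanh(1+\varepsilon t+\varepsilon t')-\tanh(1+\varepsilon t)-\tanh(1+\varepsilon t')+\tanh 1}{\varepsilon^2\tanh''(1)}\to tt'.$$

*Proof.* The two expressions equal, respectively,
$$\frac{e^{-2t}}{1+\varepsilon e^{-2t}}\qquad\text{and}\qquad\frac{tt'}{\tanh''(1)}\int_0^1\!\!\int_0^1\tanh''(1+\varepsilon\alpha t+\varepsilon\beta t')\,d\alpha\,d\beta.\qquad\square$$

A *multiplication layer with $q$ products* is a map that forms $q$ products of pairs of affine functions of its input, and returns an affine function of these products. By Lemma 2.1, it is a smooth limit of single hidden layers with $3q$ neurons.

**Lemma 2.2.** *Let $B=2^L$ with $L\ge1$. The map*
$$(\gamma_j,E_j)_{j=1}^B\longmapsto\Big(\sum_{j=1}^B\gamma_jE_j^{\,i}\Big)_{i=0}^{B-1}$$
*is a composition of $2L$ multiplication layers with $7BL$ products in total.*

*Proof.* The outputs are the first $B$ Taylor coefficients in $T$ of
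$$\sum_{j=1}^B\frac{\gamma_j}{1-E_jT}.$$
We represent polynomials in $T$ by their coefficients. Evaluation at fixed points, interpolation and truncation are linear, so they require no products.

*Step 1: adding the fractions.* Say that $N/Q$ has order $h$ if $\deg N<h$, $\deg Q\le h$ and $Q(0)=1$. We start with $B$ fractions of order $1$. The sum of two fractions of order $h$ is
$$\frac{N_1Q_2+N_2Q_1}{Q_1Q_2},$$
which has order $2h$. Its numerator and denominator are determined by their values at $2h$ fixed nonzero points, and each point costs three products. Adding $B/h$ fractions in pairs is thus one layer with $3B$ products. After $L$ layers, a single fraction $N/Q$ remains.

*Step 2: removing the denominator.* Working modulo $T^B$, apply the Goldschmidt iteration
$$(N,Q)\mapsto\big(N(2-Q),\,Q(2-Q)\big).$$
It preserves $N/Q$ and squares $1-Q$. Since $T$ divides $1-Q$ at the start, after $L$ steps $Q\equiv1$, and the coefficients of $N$ are the desired outputs. Each step multiplies two pairs of polynomials of degree less than $B$. By evaluation at $2B$ points, it is one layer with $4B$ products. $\square$

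**Proposition 2.3.** *Let $M$ be an odd positive integer, and let $L\ge1$ be an integer with $2^L\ge M$. Let $z_1,\dots,z_S$ be affine functions and let*
$$u=\sum_{j=1}^Sa_j\,\varphi(z_j),\qquad\varphi(t)=\sum_{k\mid M}c_k\tanh(kt),$$
*with real $a_j,c_k$. Then $u$ is a smooth limit of layered networks with $2L+1$ hidden layers and*
$$(21L+2)\,2^L\lceil S/2^L\rceil\le(21L+2)(S+2^L)$$
*neurons. The nonconstant preactivations of the first layer have gradients $\nabla z_j$ or $M\nabla z_j$. The gradients of all later preactivations tend to zero uniformly on $\Omega$.*

*Proof.* Put $E=e^{-2t}$, so that $1+\tanh(kt)=2/(1+E^k)$. If $k\mid M$, then $M/k$ is odd, and
$$1+\tanh(kt)=\big(1+\tanh(Mt)\big)\sum_{i=0}^{M/k-1}(-E^k)^i. \tag{2}$$
Hence there is a polynomial $P$ of degree less than $M$ such that
$$u=\text{const}+\sum_{j=1}^S\gamma_jP(E_j),\qquad\gamma_j=a_j\big(1+\tanh(Mz_j)\big),\qquad E_j=e^{-2z_j}.$$

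Split the indices into blocks of size $B=2^L$, completing the last block with $a_j=0$ and $z_j=0$. The contribution of a block is a linear function of the outputs of Lemma 2.2.

In each block, a first layer of $2B$ neurons computes the $\gamma_j$ exactly and approximates the $E_j$ by Lemma 2.1. The $2L$ multiplication layers are approximated with $21BL$ neurons. Use the same $\varepsilon$ everywhere and merge consecutive affine maps. This gives a layered network that converges smoothly to $u$.

Every preactivation after the first layer has the form $1+\varepsilon f_\varepsilon$, where $f_\varepsilon$ converges smoothly. This proves the last assertion. $\square$

**Remark 2.4.** Let $M=3\cdot5\cdots31<2^{37}$ be the product of the first ten odd primes. The network
$$\sum_{j=1}^{2^{37}}\sum_{k\mid M}\tanh\big(k(x_1+j)\big)$$
is irreducible and has $1024\cdot2^{37}$ neurons. Its border size is at most $779\cdot2^{37}$. We have not tried to optimize these numbers.

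## 3. Proof of the rigidity theorem

The proof of Theorem 1.5 proceeds as follows.

1. *Expansions.* We introduce a class of sequences in which arbitrary cancellations can be resolved (Lemma 3.4).
2. *One generator per neuron.* We show that the limit is a polynomial in $x$ and in one function for each neuron. This function is an exponential unless the preactivation converges (Proposition 3.5).
3. *Denominators.* We show that each target neuron must divide the denominator of one of these functions (Lemma 3.6).

### 3.1. Limits of networks of arbitrary architecture

We work with sequences $f=(f_m)$ of real functions on a ball $U\subset\Omega$. To *refine* is to pass to a subsequence and to a smaller ball, not necessarily concentric. We keep the notation $m$ and $U$ afterwards. Only finitely many refinements will be made.

**Definition 3.1.** A sequence $f$ *diverges* if $f_m\to+\infty$ uniformly or $f_m\to-\infty$ uniformly. It is *steep* if, for every refinement and all constants $c_m$, there is a further refinement on which $f_m+c_m$ diverges. A *scale* is a real vector space $\Lambda$ of sequences whose nonzero elements are steep.

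Fix a scale $\Lambda$ and an algebra $A$ with $\mathbb R[x]\subset A\subset\mathcal E$.

- A *monomial* of *phase* $\phi\in\Lambda$ is a sequence $c_me^{\phi_m(x)}$ with $c_m\in\mathbb R$. It is *small* if it tends to zero uniformly.
- An *expansion* is a sequence $F(x,y_m(x))$, where $y_m$ is a finite tuple of small monomials. Here $F$ is real analytic on the product of $U$ and a neighbourhood of $0$, and every $\partial_y^\alpha F(\cdot,0)$ is the restriction of an element of $A$.
- An *admissible sequence* is a finite sum of products of a monomial and an expansion.

For example, $mx_1$ is steep, while $m+x_1$ diverges but is not steep.

All these notions survive refinement and enlargement of $\Lambda$ or $A$. Sums and products of expansions are expansions. After a refinement, an expansion is uniformly bounded and converges uniformly to $F(\cdot,0)\in A$. Every sequence of constants is a monomial of phase $0$. Hence admissible sequences are closed under linear combinations whose coefficients depend arbitrarily on $m$.

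**Lemma 3.2.** *The following hold after a refinement.*

*(a) A given monomial either diverges or is the sum of a number $\lambda$ and a small monomial. In the second case, $\lambda=0$ if the phase is nonzero.*

*(b) Given monomials $\mu_1,\dots,\mu_N$, either all vanish, or one of them, say $\mu_1$, is nowhere zero and each $\mu_l/\mu_1$ is the sum of a number $\lambda_l$ and a small monomial. Moreover, $\lambda_l=0$ unless $\mu_l$ and $\mu_1$ have the same phase.*

*Proof.* (a) We may assume that the $c_m$ all vanish or all have the same sign. The first case is trivial. If the phase is zero, extract a limit of $c_m$ in $[-\infty,+\infty]$. Otherwise, $\phi_m+\log|c_m|$ diverges after a refinement, so the monomial diverges or is small.

(b) Refine so that each monomial is identically zero or nowhere zero, and treat the nonzero ones in turn. Apply (a) to the quotient of the next monomial by the current candidate for $\mu_1$. If this quotient diverges, take the next monomial as the new candidate. All earlier quotients then become small. $\square$

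The leading terms of an admissible sequence may cancel to any order. We control this with a division lemma. Assign degrees in a real vector space to the variables $y_1,\dots,y_q$, and set $\deg y^\alpha=\sum_i\alpha_i\deg y_i$. A series in $y$ is *homogeneous* if all its terms have the same degree. A series in $\mathbb R\{x,y\}$ *has coefficients in $A$* if the coefficient of each $y^\alpha$ lies in $A$.

**Lemma 3.3 (Division).** *Let $A\subset\mathbb R\{x\}$ be a linear subspace, and let $F\in\mathbb R\{x,y\}$ have coefficients in $A$. Then*
$$F=\sum_{l=1}^N\beta_l(y)\,\Phi_l(x,y),$$
*where the $\beta_l\in\mathbb R\{y\}$ are nonzero and homogeneous, and the $\Phi_l\in\mathbb R\{x,y\}$ have coefficients in $A$. Moreover, for each degree $\psi$, the germs $\Phi_l(\cdot,0)$ with $\deg\beta_l=\psi$ are linearly independent.*

The proof is given in Appendix A.

**Lemma 3.4.** *After a refinement, an admissible sequence either diverges or is an expansion.*

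*Proof.* Let $f$ be admissible. The zero sequence is an expansion, so we ignore the cases below in which $f$ vanishes. Lemma 3.2(b) lets us factor out a dominant monomial:
$$f_m=\mu_m\,F(x,y_m(x)).$$

Give each variable $y_i$ the phase of the corresponding monomial as its degree. Apply Lemma 3.3 at the centre of $U$. Refine so that all the resulting series converge absolutely at $(x,y_m(x))$ for $x\in U$.

If $\deg\beta_l=\psi$, every term of $\beta_l(y_m(x))$ is a constant multiple of $e^{\psi_m(x)}$. Thus $\beta_l(y_m)$ is itself a monomial, of phase $\psi$. Apply Lemma 3.2(b) to these monomials. After relabelling,
$$f_m=\mu_m\,\beta_1(y_m)\,G_m,$$
where $G$ is an expansion with limit
$$G_\infty=\sum_l\lambda_l\Phi_l(\cdot,0).$$
Here $\lambda_1=1$, and $\lambda_l=0$ unless $\deg\beta_l=\deg\beta_1$. By the linear independence in Lemma 3.3, $G_\infty$ is not identically zero.

Refine so that $G_m$ has constant sign and is bounded away from zero. Now apply Lemma 3.2(a) to the monomial $\mu_m\beta_1(y_m)$. If it diverges, so does $f$. Otherwise it is an expansion, and so is $f$. $\square$

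The next proposition plays the role that [2, Proposition 3.7] plays for shallow networks. What we need from it is the count: each neuron contributes one generator.

**Proposition 3.5.** *Let networks $u_{\theta_m}$ with $r$ neurons converge to $u$ in $L^1(\Omega)$. After a refinement, there are $J\subset\{1,\dots,r\}$ and $\zeta_1,\dots,\zeta_r\in\mathcal E$ such that:*

*(i) $z_{j,m}\to\zeta_j$ uniformly on $U$ for $j\in J$;*

*(ii) $u$ agrees almost everywhere on $U$ with an element of*
$$A=\mathbb R\big[x,\ \tanh\zeta_j\ (j\in J),\ e^{\zeta_j}\ (j\notin J)\big]. \tag{3}$$

*Proof.* Start with $\Lambda=\{0\}$ and $A=\mathbb R[x]$, and treat the neurons in order. We maintain two properties: every element of $\Lambda$ is admissible, and the outputs of the neurons already treated are expansions.

The next preactivation $z=(z_{j,m})_m$ is then admissible. By Lemma 3.4, we may assume that it is an expansion or that it diverges. If it diverges, we may assume that it tends to $+\infty$, because tanh is odd.

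*Case 1: $z$ is an expansion $F(x,y_m)$.* Put $j$ in $J$, set $\zeta_j=F(\cdot,0)$, and adjoin $\tanh\zeta_j$ to $A$. Every derivative of tanh is a polynomial in tanh. By the chain rule, all $y$-derivatives of $\tanh F$ at $y=0$ lie in the enlarged algebra. Hence $\tanh z$ is an expansion.

*Case 2: $z\to+\infty$, and $z+\phi$ is steep for every $\phi\in\Lambda$.* Then $\Lambda+\mathbb Rz$ is a scale consisting of admissible sequences, and we replace $\Lambda$ by it. Now $y'=e^{-2z}$ is a small monomial, and
$$\tanh z=\frac{1-y'}{1+y'}$$
is an expansion. Set $\zeta_j=0$.

*Case 3: $z\to+\infty$, and $z+\phi$ is not steep for some $\phi\in\Lambda$.* After a refinement, there are constants $c_m$ such that $z+\phi+c$ diverges on no further refinement. This sequence is admissible, so by Lemma 3.4 we may write it as an expansion $F(x,y_m)$. The monomial
$$y'=e^{2\phi+2c}=e^{-2z+2F}$$
is small, and
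$$\tanh z=\frac{1-y'e^{-2F}}{1+y'e^{-2F}}.$$
Set $\zeta_j=-2F(\cdot,0)$ and adjoin $e^{\zeta_j}$ to $A$. The derivatives of the right side with respect to $(y,y')$ at the origin lie in the enlarged algebra. Hence $\tanh z$ is an expansion.

After $r$ steps, the sequence $u_{\theta_m}$ is admissible. It is bounded in $L^1(\Omega)$, so it diverges on no refinement. By Lemma 3.4, it becomes an expansion, and its limit lies in $A$. $\square$

### 3.2. From denominators to odd multiples

We use Ax's theorem [1, Theorem 3] in the following form. If $\eta_1,\dots,\eta_N$ are real analytic on $\mathbb R^d$ and linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\eta_1,\dots,\eta_N,e^{\eta_1},\dots,e^{\eta_N})\ge N+\operatorname{rank}(\partial\eta_l/\partial x_k), \tag{4}$$
where the rank is the generic rank.

**Lemma 3.6.** *Let $A$ be an algebra of the form (3). Let $z_1,\dots,z_n\in\mathcal E$ be nonconstant and pairwise distinct up to sign. Suppose that*
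$$\sum_{i=1}^nc_i\tanh z_i\in A,\qquad c_i\in\mathbb R.$$
*Then, whenever $c_i\neq0$, there are $j\in J$ and an odd integer $k$ with $\zeta_j=kz_i$.*

*Proof.* Discard the terms with $c_i=0$. Being an odd integer multiple is a partial order on the $z_i$. By transitivity, it suffices to treat a maximal element, say $z_1$. Thus no other $z_i$ is an odd multiple of $z_1$.

*Step 1: passing to rational functions.* Fix formulas for all the $z_i$ and $\zeta_j$ as elements of $\mathcal E$. Let $Z$ consist of these functions, the coordinates $x_1,\dots,x_d$, and all arguments of exp and tanh in the formulas.

Modulo constants, $Z$ generates a free abelian group of finite rank. The class of $z_1$ is nonzero, so it is a positive multiple of a primitive element. We can therefore choose functions $\eta_1,\dots,\eta_N$ representing a basis, with $z_1=b\eta_1$ for an integer $b\ge1$.

Put $Y_l=e^{\eta_l}$. For every $z\in Z$,
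$$e^z=cY^\alpha\qquad\text{for some }c>0,\ \alpha\in\mathbb Z^N. \tag{5}$$
It follows that the elements of $Z$, and hence the $\eta_l$, lie in $\mathbb C(x,Y)$. The Jacobian of $\eta$ has rank $d$, because $Z$ contains the coordinates. By (4), the $d+N$ functions $x,Y$ are algebraically independent. We may thus treat them as indeterminates.

*Step 2: locating a pole.* Let $\xi$ be a primitive $4b$-th root of unity. Let $\mathcal O\subset\mathbb C(x,Y)$ be the ring of rational functions with no pole along the hyperplane $Y_1=\xi$. It contains $x$ and all the functions (5).

For $z\in Z$, the function
$$\tanh z=1-\frac2{1+c^2Y^{2\alpha}}$$
lies outside $\mathcal O$ exactly when $1+c^2Y^{2\alpha}$ vanishes identically on this hyperplane. This means that $\alpha_2=\dots=\alpha_N=0$ and $c^2\xi^{2\alpha_1}=-1$. The last equation says that $c=1$ and that $\alpha_1$ is an odd multiple of $b$. In other words,
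$$\tanh z\notin\mathcal O\iff z\text{ is an odd multiple of }z_1.$$

By maximality, $\tanh z_1$ is the only term of the sum that lies outside $\mathcal O$. So the sum lies outside $\mathcal O$, and therefore some generator of $A$ does. This generator must be $\tanh\zeta_j$ with $j\in J$. $\square$

*Proof of Theorem 1.5.* Apply Proposition 3.5. By analyticity, $u_\theta\in A$. We show by downward induction on $i$ that $kz_i=\zeta_j$ for some $j\in J$ and some odd $k$. This gives (1).

If $a_i\ne0$, apply Lemma 3.6 to $u_\theta-s$. Otherwise $v_{li}\neq0$ for some $l>i$. By the induction hypothesis, $z_l$ is a multiple of some $\zeta_j$ with $j\in J$. Such a $\zeta_j$ is the limit of an expansion, by Case 1 above, so $z_l\in A$. Now apply Lemma 3.6 to $z_l-w_l^\top x-b_l$.

*Proof of (i).* Two target neurons that are assigned the same index $j$ are resonant. Hence $r\ge\kappa(\theta)$.

*Proof of (ii).* It suffices to show that every subsequence has a bounded subsequence. Apply the argument above to a given subsequence. The assignment $i\mapsto j$ is injective by nonresonance, hence bijective. So $J=\{1,\dots,n\}$, and the $\zeta_j$ are nonconstant and pairwise distinct up to sign.

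By Lemma 3.6 with $A=\mathbb R[x]$, the functions
$$1,\ x_1,\dots,x_d,\ \tanh\zeta_1,\dots,\tanh\zeta_n$$
are linearly independent, on $\mathbb R^d$ and hence on $U$. They are the uniform limits on $U$ of $1$, the $x_k$ and the $\tanh z_{j,m}$. Thus there is $C$ such that, for large $m$, the coefficients of any linear combination of the latter functions are bounded by $C$ times its norm in $L^1(U)$.

The functions $z_{j,m}$ and $u_{\theta_m}$ are such combinations, and they are bounded in $L^1(U)$. Their coefficients are the entries of $\theta_m$. $\square$

## 4. Proof of the compression theorems

We now combine Proposition 2.3 with classical estimates for primes and divisors. For Theorem 1.4, the point is that almost every integer has two large prime factors of comparable logarithmic size.

*Proof of Theorem 1.4.*

*Step 1: windows of primes.* Fix a large $y_1\ge45$ and an integer $K\geq1$. Put $y_{i+1}=y_i^{3/2}$. Let $\mathcal P_i$ be the set of primes in $(y_i,y_{i+1}]$, let $M_i$ be their product, and let $L_i=\lceil\log_2M_i\rceil$.

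Chebyshev's bound $\prod_{p\le y}p\le4^y$ gives
$$L_i\le2y_i^{3/2}+1.$$
By Mertens' theorem, $\sigma_i=\sum_{p\in\mathcal P_i}1/p$ tends to $\log\frac32$ as $y_i\to\infty$. Both estimates are in [12, Chapter XXII]. We take $y_1$ so large that $\frac13\le\sigma_i\le\frac12$ for all $i$.

The integers divisible by exactly two primes of $\mathcal P_i$ have density at least
$$(1-\sigma_i)\sum_{\substack{p<p'\\p,p'\in\mathcal P_i}}\frac1{pp'}\ \ge\ \frac14\Big(\frac19-\frac1{2y_1}\Big)\ \ge\ \frac1{40}.$$
Call $k$ *good* if it has two distinct prime factors in one of $\mathcal P_1,\dots,\mathcal P_K$. These sets are disjoint. By the Chinese remainder theorem, the integers that are not good have density at most $(39/40)^K$. We keep their neurons unchanged.

*Step 2: grouping the good neurons.* For each good $k\le n$, choose an index $i\le K$ and a factorization $k=l\nu$, where $\nu$ is a product of two distinct primes of $\mathcal P_i$. Then $\nu\mid M_i$ and $l\le n/y_i^2$.

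The terms of $u_n$ with a given pair $(i,l)$ add up to $\varphi(lx_1)$, where
$$\varphi(t)=\sum_{\nu\mid M_i}c_\nu\tanh(\nu t)$$
and each $c_\nu$ is zero or one of the $a_k$. Since the $a_k$ take finitely many values, the number of possible pairs $(i,\varphi)$ is bounded independently of $n$.

Apply Proposition 2.3 once for each pair $(i,\varphi)$. For each $i$, the values of $S$ add up to at most $n/y_i^2$. The terms $2^{L_i}$ contribute a total that does not depend on $n$. Placing all these networks side by side, we obtain
$$\limsup_{n\to\infty}\frac{\underline n(u_n)}n\le\Big(\frac{39}{40}\Big)^K+\sum_{i=1}^K\frac{21L_i+2}{y_i^2}\le\Big(\frac{39}{40}\Big)^K+65\sum_{i=1}^\infty y_i^{-1/2}.$$
The right side tends to zero as $K$ and $y_1$ tend to infinity. $\square$

*Proof of Theorem 1.6.*

*Step 1: the upper bound.* Let $M_q$ be the product of the first $q$ odd primes, so that $\tau(M_q)=2^q$. For large $n$, take the largest $q$ with $2^{q+1}M_q\le n$. The prime number theorem gives $\log M_q\sim q\log q$, and hence
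$$q\sim\frac{\log n}{\log\log n}.$$

Write $n=2^qS+\rho$ with $0\le\rho<2^q$, and consider
$$u(x)=\sum_{j=1}^S\sum_{k\mid M_q}\tanh\big(k(x_1+j)\big)+\sum_{j=S+1}^{S+\rho}\tanh(x_1+j).$$
This is an irreducible shallow network with $n$ neurons and integer weights.

Put $L=\lceil\log_2M_q\rceil$. Then $2^L\le2M_q\le S$ and $\rho\le S$. Apply Proposition 2.3 to the double sum and keep the remaining $\rho$ neurons. For small $\varepsilon$, all preactivations have gradient at most $M_q\le n$ on $\Omega$. Therefore
$$R(n)\le(42L+5)S=O(2^{-q}n\log n)=n^{\,1-\frac{\log2+o(1)}{\log\log n}}.$$

*Step 2: the lower bound.* Take any target and any approximants with $r$ neurons as in the statement. By Theorem 1.5, each target neuron $i$ can be assigned an index $j$ and an odd integer $k_i$ such that $z_{j,m}\to k_iz_i$ uniformly on a ball.

Fix an index $j$ that is used. The limit of $z_{j,m}$ is affine and $n$-Lipschitz, and its gradient is a nonzero integer vector. Let $g\le n$ be the greatest common divisor of the entries of this vector. For each $i$ assigned to $j$, the vector equals $k_iw_i$, so $k_i$ divides $g$. The numbers $|k_i|$ are distinct, because the $z_i$ are distinct up to sign. Hence at most $\tau(g)$ target neurons are assigned to $j$, and
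$$n\le r\max_{g\le n}\tau(g).$$
By Wigert's theorem [12, Theorem 317],
$$\max_{g\le n}\tau(g)\le n^{\frac{\log2+o(1)}{\log\log n}}.$$
This gives the lower bound. $\square$

## 5. Conclusion

Irreducibility does not guarantee that neurons are needed once depth and limits are both allowed (Theorem 1.4). Irreducibility together with nonresonance does, and it also keeps the parameters of approximants of the same size bounded (Theorem 1.5). For integer weights and slopes at most $n$, the largest possible saving is governed by the maximal order of the divisor function (Theorem 1.6).

Three questions remain. First, the lower bound in Theorem 1.6 uses both of its restrictions. Without them, we do not know whether the border size can be as small as $n^{1-\delta}$ for some $\delta>0$. Second, resonance is necessary for compression but not sufficient: $\tanh x+\tanh3x$ has border size $2$ by [2]. Our explicit example has $2^{47}$ neurons, and the smallest compressible network is unknown. Third, the construction needs the same pattern of output weights to recur many times. We do not know whether Theorem 1.4 holds for arbitrary real coefficients.

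## Appendix A. Proof of the division lemma

We first recall the Grauert–Hironaka division theorem [5, Section 7.1]. Order exponents by total degree and then lexicographically. For a nonzero series $g$, let $\operatorname{in}(g)$ be its smallest exponent. Given nonzero $g_1,\dots,g_t\in\mathbb R\{y\}$, put $\alpha_i=\operatorname{in}(g_i)$ and
$$\Delta_i=(\alpha_i+\mathbb N^q)\setminus\bigcup_{j<i}(\alpha_j+\mathbb N^q),\qquad\Delta_0=\mathbb N^q\setminus\bigcup_{i=1}^t\Delta_i.$$
The theorem states that every formal series $f$ has a unique formal decomposition
$$f=\sum_{i=1}^tg_iQ_i+Q_0,\qquad\alpha_i+\operatorname{supp}Q_i\subset\Delta_i,\qquad\operatorname{supp}Q_0\subset\Delta_0, \tag{6}$$
and that all the $Q_i$ converge if $f$ does.

*Proof of Lemma 3.3.* If $F=0$, take $N=0$. Otherwise write $F=\sum_\gamma x^\gamma f_\gamma(y)$. For $g\in\mathbb R\{y\}$, let $[g]_\psi\in\mathbb R\{y\}$ be the sum of its terms of degree $\psi$. Let $I$ be the ideal generated by all the $[f_\gamma]_\psi$, and let $\mathfrak m$ be the maximal ideal of $\mathbb R\{y\}$.

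Since $\mathbb R\{y\}$ is Noetherian, we can choose a minimal finite set of generators $\beta_1,\dots,\beta_N$ of $I$ among the $[f_\gamma]_\psi$. By Nakayama's lemma, their classes form a basis of $I/\mathfrak mI$. Each $f_\gamma$ belongs to $I+\mathfrak m^k$ for every $k$, because only finitely many of its components have terms of order less than $k$. By Krull's intersection theorem, $f_\gamma\in I$.

*Step 1: division with coefficients in $A$.* By Dickson's lemma, there are $g_1,\dots,g_t\in I$ such that the initial exponent of every nonzero element of $I$ lies in some $\alpha_i+\mathbb N^q$. The division theorem in the variables $(x,y)$ gives
$$F=\sum_ig_i(y)Q_i(x,y)+Q_0(x,y).$$
Here the $Q_i$ converge, and their $y$-exponents satisfy the restrictions in (6). The coefficient of $x^\gamma$ in $Q_0$ lies in $I$ and is supported in $\Delta_0$. It must therefore vanish, so $Q_0=0$.

Let $\ell$ be any linear functional on $\mathbb R\{x\}$ that vanishes on $A$. Applying it to the coefficient of each $y^\alpha$ gives the formal identity
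$$0=\sum_ig_i\,\ell(Q_i).$$
Uniqueness in (6) yields $\ell(Q_i)=0$. Since $A$ is the intersection of the kernels of all such functionals, the $Q_i$ have coefficients in $A$.

Write $g_i=\sum_lh_{il}\beta_l$ with $h_{il}\in\mathbb R\{y\}$, and set $\Phi_l=\sum_ih_{il}Q_i$. Then $F=\sum_l\beta_l\Phi_l$, and the $\Phi_l$ have coefficients in $A$.

*Step 2: linear independence.* Write $\Phi_l=\sum_\gamma x^\gamma\Phi_{l,\gamma}(y)$, and fix a degree $\psi$. A component of nonzero degree has no constant term. Hence
$$[f_\gamma]_\psi=\sum_l\beta_l\,[\Phi_{l,\gamma}]_{\psi-\deg\beta_l}\equiv\sum_{\deg\beta_l=\psi}\Phi_{l,\gamma}(0)\,\beta_l\pmod{\mathfrak mI}.$$
Each $\beta_k$ of degree $\psi$ equals $[f_{\gamma(k)}]_\psi$ for some $\gamma(k)$. Since the $\beta_l$ are independent modulo $\mathfrak mI$, we get $\Phi_{l,\gamma(k)}(0)=\delta_{kl}$ whenever $\beta_k$ and $\beta_l$ have degree $\psi$. Thus the coefficients of the $x^{\gamma(k)}$ in the germs $\Phi_l(\cdot,0)$ with $\deg\beta_l=\psi$ form an identity matrix, and these germs are linearly independent. $\square$
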